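\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Sel}{\mathcal{S}}
\newcommand{\Fb}{\overline{F}}

\begin{document}
\title{\bf Minimax Estimation after Selection from Any Number of Populations, with Exact Results for the Selected Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}:
Suppose that $k$ independent populations are ranked by a statistic, the top $m$ are selected, and their parameters are estimated from the same data. For essentially any model and any loss, we show that the minimax risk lies between $B(m/k)/e$ and $2B(m/k)$, where $B$ is a worst case Bayes risk for a single truncated population. The ratio of the minimax risk to $B(m/k)$ tends to one as $m\to\infty$, uniformly in $k$, the model and the loss. For location families with increasing hazard rate, we deduce that the minimax mean squared error is, up to absolute constants, the variance plus the squared length of the longest relevant interval on which the hazard rate at most doubles. For normal means we obtain the sharp constant when $m$ and $k/m$ are large. We then turn to the Shannon entropy of gamma populations with known shape $\alpha$. When the most volatile populations are selected, the minimax mean squared error is exactly $\psi'(\alpha)$ for every $k$ if $\alpha\le1$, so that selection costs nothing. If $\alpha>1$, it never exceeds $\pi^2/6$ and converges to $\pi^2/6$ as $k\to\infty$, whatever the sample size. These values are attained by an explicit unbiased estimator, which had been conjectured not to exist. When the least volatile populations are selected, the minimax risk is unbounded and is asymptotic to $\ln^2(k/m)/(4\alpha^2)$.

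\medskip
\noindent{\it AMS 2010 SUBJECT CLASSIFICATIONS:} 62C20, 62F07, 62F10, 94A17

\section{Introduction}

The entropy of Shannon (1948) is a standard measure of how unpredictable a population is. When many populations are screened and those that look most, or least, volatile are retained, their entropies often have to be estimated from the data that singled them out. Let $X_1,\dots,X_k$ be independent, with $X_i$ gamma distributed with known shape $\alpha$ and unknown scale $\theta_i$. Typically $X_i$ is the sum of a sample, so that $\alpha$ is proportional to the sample size. The entropy of the $i$th population is $\ln\theta_i$ plus a known constant. Masihuddin and Misra (2022) call a population ``worse'' (``better'') if its entropy is larger (smaller). For $k=2$ they compared the naive estimators $\ln\max_iX_i-c$ of the selected entropy and improved several of them by shrinkage. They asked what can be done for $k$ populations, and they conjectured that no unbiased estimator exists.

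Behind these questions lies a basic one: how accurately can a selected parameter be estimated at all? Estimation after selection goes back to Stein (1964), Sarkadi (1967) and Putter and Rubinstein (1968). For normal means, the largest observation is minimax when $k=2$, but not when $k\ge3$ (Stein, 1964; Sackrowitz and Samuel-Cahn, 1986). Alternatives were proposed by Cohen and Sackrowitz (1982), Hwang (1993) and Efron (2011), among others; Fuentes and Gopal (2017) review them and note how few performance theorems there are. Selected exponential and gamma scales were studied by Sackrowitz and Samuel-Cahn (1984), Vellaisamy and Sharma (1988) and Vellaisamy (1992).

A more recent approach conditions on the selection event (Fithian et al., 2014; Reid et al., 2014; Andrews et al., 2024). Its cost relative to unconditional methods is under active discussion, mostly for confidence intervals; see Zrnic and Fithian (2024), Hoff and Tokdar (2025) and, for adaptive inference on the normal winner, the preprint arXiv:2612.38403. We know of no general determination of the minimax risk after selection. We give one here.

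Let $\{P_\theta:\theta\in\Omega\}$ have densities $f_\theta$ with respect to a probability measure $\nu$ on a standard Borel space $\mathcal X$; any dominated family can be so written. Let $T:\mathcal X\to\mathbb R$ be the statistic used for ranking, and put $S_\theta(t)=P_\theta(T>t)$. Let $L(\theta,a)\in[0,\infty]$ be the loss of an action $a\in\mathcal A$. We assume the following.
\begin{itemize}
\item[(A1)] Each $S_\theta$ is continuous, so that ties have probability zero.
\item[(A2)] $\inf_\theta S_\theta(t)=0$ for every real $t$, so that a population can be out of contention.
\item[(A3)] $\mathcal A$ is a compact metric space, each $L(\theta,\cdot)$ is lower semicontinuous, and some action has finite loss for every $\theta$.
\end{itemize}
For real valued targets we take $\mathcal A=[-\infty,\infty]$. We observe independent $X_i\sim P_{\theta_i}$, $1\le i\le k$, and $\Sel_m$ denotes the set of indices of the $m$ largest scores $T_i=T(X_i)$. The minimax risk is
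\begin{equation}
V_{k,m}=\inf_{\delta}\ \sup_{\underline\theta\in\Omega^k}\ \frac1m\,\E_{\underline\theta}\sum_{i\in\Sel_m}L\big(\theta_i,\delta_i(\underline X)\big),\qquad 1\le m\le k .
\end{equation}
Estimators may use all the data and may be randomized. For convex losses, randomization can be averaged out. Throughout, $p=m/k$.

For a finitely supported measure $G$ on $\Omega$, of total mass $|G|$, and for $t\in[-\infty,\infty)$, let
\[
q_G(x)=\min_{a}\int L(\theta,a)f_\theta(x)\,G(d\theta),\qquad r(G,t)=\int_{\{T>t\}}q_G\,d\nu,\qquad S_G(t)=\int S_\theta(t)\,G(d\theta).
\]
Define
\begin{equation}
B(p)=\frac1p\,\sup\big\{r(G,t):\ |G|=1,\ t\in\mathbb R,\ S_G(t)\le p\big\}.
\end{equation}
In words, $B(p)$ is the largest Bayes risk for \emph{one} population, given that its score falls in the top fraction $p$ of its marginal distribution.

Our main result, Theorem 2.1, says that $V_{k,m}$ is always within the factors $1/e$ and $2$ of $B(p)$, and that $V_{k,m}/B(p)\to1$ as $m\to\infty$. The upper bound uses only the data of the selected population and one order statistic. The lower bound holds even for a statistician who knows that the parameters were drawn independently from a given prior. Thus, in the worst case, neither the rest of the data nor knowledge of the prior gains more than a constant factor, and for large $m$ they gain nothing to first order. We use this to find the order of $V_{k,m}$ for all location families with increasing hazard rate (Theorem 3.1), and the sharp constant for normal means (Theorem 3.2). For the worse gamma populations, a separate argument gives exact values for every $m$ and every scale invariant loss (Theorem 4.1).

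Several ingredients are borrowed. Conditioning on the first unselected order statistic is the device of Reid et al.\ (2014) and Andrews et al.\ (2024). That selection leaves a posterior unchanged is discussed by Dawid (1994). Comparing a many parameter minimax risk with a one parameter Bayes problem is in the spirit of Donoho and Johnstone (1994). For exponential populations, the use of the gap between the two largest observations is due to Sackrowitz and Samuel-Cahn (1984), and we claim no novelty for the case $\alpha=m=1$ of Theorem 4.1.

Section 2 treats arbitrary models and Section 3 location families. Sections 4 and 5 deal with the entropy of the worse and of the better selected populations. We write $\psi$ for the digamma function, $I(\cdot)$ for an indicator and $\Delta_\theta$ for a unit mass at $\theta$. The letter $C$ denotes absolute constants, and $u\asymp v$ means $u/C\le v\le Cu$.

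\section{Estimation of the Selected Parameters in an Arbitrary Model}

We shall need the minimax theorem of Wald and Le Cam in the following form (Le Cam, 1955; Strasser, 1985). It holds because the randomized rules form a convex, weakly compact set on which the functionals below are affine and lower semicontinuous.

\begin{lemma}
Let $\mu$ be a $\sigma$-finite measure on a standard Borel space $\mathcal Y$. Let $\{\Lambda_j\}$ be a family of functionals of a randomized rule $\delta$ from $\mathcal Y$ to $\mathcal A$. Suppose that each is a real constant plus a finite sum of terms $\int L(\theta,\delta(y))g(y)\mu(dy)$ with $0\le g\in L^1(\mu)$. Then
\[
\min_\delta\sup_j\Lambda_j(\delta)=\sup_\pi\min_\delta\sum_j\pi_j\Lambda_j(\delta),
\]
where $\pi$ ranges over finitely supported probability vectors.
\end{lemma}

For a one population rule $\delta$, put $R_t(\theta,\delta)=\E_\theta[L(\theta,\delta(X))I(T>t)]$. Then $r(G,t)=\min_\delta\int R_t(\theta,\delta)G(d\theta)$. This quantity is finite, and it is concave, positively homogeneous and nondecreasing in $G$.

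Let $T_{[1]}>\dots>T_{[k]}$ be the ordered scores. For $n>k$, set $T_{[n]}=-\infty$ and $\Sel_n=\{1,\dots,k\}$. Fix $n\geq1$, and let $t_i$ be the $n$th largest score among the populations other than $i$, with $t_i=-\infty$ if $n\ge k$. Then $t_i$ is independent of $X_i$, and $i\in\Sel_n$ if and only if $T_i>t_i$. Moreover, $t_i=T_{[n+1]}$ for $i\in\Sel_n$, and $t_i=T_{[n]}$ otherwise. Hence, for any jointly measurable rule $\delta(x,t)$ and any bounded measurable $\lambda$,
\begin{align}
\E\sum_{i\in\Sel_n}L\big(\theta_i,\delta(X_i,T_{[n+1]})\big)&=\sum_{i=1}^k\E\,R_{t_i}\big(\theta_i,\delta(\cdot,t_i)\big),\label{id1}\\
\E\big[\lambda(t_i)S_{\theta_i}(t_i)\big]&=\E\big[\lambda(t_i)I(i\in\Sel_n)\big].\label{id2}
\end{align}
The next lemma gives a dual description of $B(p)$.

\begin{lemma}
\begin{itemize}
\item[(i)] For all $G\neq0$ and $t\in[-\infty,\infty)$, $\ r(G,t)\le B(p)\max\{S_G(t),\,p|G|\}$.
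\item[(ii)] If $B(p)<\infty$, then for each $t\in[-\infty,\infty)$ there are $\lambda_t\in[0,1]$ and a rule $\delta_t$ such that
\[
R_t(\theta,\delta_t)\le B(p)\big\{\lambda_tS_\theta(t)+(1-\lambda_t)p\big\}\qquad\text{for all }\theta .
\]
\item[(iii)] Let $A_1,A_2\ge0$, and let $\delta(x,t)$ be jointly measurable with $R_t(\theta,\delta(\cdot,t))\le A_1S_\theta(t)+A_2p$ for all $\theta$ and all real $t$. Then $B(p)\le A_1+A_2$. If $m<k$, the estimator $\delta(X_i,T_{[m+1]})$ has risk at most $A_1+A_2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $t$ be real and $0<\epsilon<1$. Rescale $G$ so that the maximum equals $(1-\epsilon)p$. By (A2) there is $\theta_0$ with $S_{\theta_0}(t)\le\epsilon p$. Then $G'=G+(1-|G|)\Delta_{\theta_0}$ is a probability measure with $S_{G'}(t)\le p$. Thus $r(G,t)\le r(G',t)\le pB(p)$, which is the assertion up to a factor $1/(1-\epsilon)$. Let $\epsilon\to0$. The case $t=-\infty$ follows by monotone convergence.

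(ii) Consider the set of $(u,v)\in\mathbb R^2$ such that, for some $G$,
\[
u\le r(G,t)-B(p)S_G(t)\quad\text{and}\quad v\le r(G,t)-B(p)p|G| .
\]
It is convex, and by (i) it misses the open positive quadrant. Separating the two sets gives $\lambda_t\in[0,1]$ such that $r(G,t)\le B(p)\{\lambda_tS_G(t)+(1-\lambda_t)p|G|\}$ for all $G$. Now apply Lemma 2.1 to $\Lambda_\theta(\delta)=R_t(\theta,\delta)-B(p)\{\lambda_tS_\theta(t)+(1-\lambda_t)p\}$.

(iii) For the first assertion, integrate the hypothesis with respect to $G$. For the second, \eqref{id1} and \eqref{id2} with $n=m$ bound the expected total loss by $A_1m+A_2pk=(A_1+A_2)m$.
\end{proof}

The multiplier $\lambda_t$ may vary erratically with $t$. This matters because selected and unselected populations see different thresholds in \eqref{id1}. We choose the rank of the threshold at random, so that the resulting errors telescope.

\begin{theorem}
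Assume (A1)--(A3), and let
\[
\gamma_m=\max\left\{\frac1e,\ \Big(1-\sqrt{\tfrac{\ln m}{m}}\Big)\Big(1-\tfrac1{\sqrt m}\Big)\right\}.
\]
Then, for all $1\le m\le k$,
\begin{equation}
\gamma_m\,B(m/k)\ \le\ V_{k,m}\ \le\ \min\Big\{2,\ 1+\sqrt{2/m}\Big\}\,B(m/k).
\end{equation}
The upper bound is achieved by an estimator $\delta(X_i,T_{[N+1]})$, where $N\ge m$ is independent of the data; the factor $2$ is achieved with $N=m$. The lower bound also holds for the supremum of the Bayes risks over priors that make $\theta_1,\dots,\theta_k$ independent and identically distributed (iid).
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $|G|=1$, $S_G(t)\le p$ and $0<s\le1$. Let the $\theta_i$ be iid from $G'=sG+(1-s)\Delta_{\theta_0}$. The set $\Sel_m$ is a function of the data, and the posterior of $\theta_i$ depends only on $X_i$. Population $i$ is selected whenever $T_i>t$ and at most $m-1$ other scores exceed $t$. So the Bayes risk is at least
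\[
\frac km\,r(G',t)\,\P\big(\mathrm{Bin}(k-1,S_{G'}(t))\le m-1\big).
\]
We have $r(G',t)\ge s\,r(G,t)$. Make $S_{\theta_0}(t)$ tend to zero, and then take the supremum over $G$ and $t$. This gives
\[
V_{k,m}\ge s\,\P\big(\mathrm{Bin}(k-1,sp)\le m-1\big)\,B(p).
\]
Take first $s=1$. If $m=k$, the probability is one. If $m<k$, it is the probability that a $\mathrm{Beta}(m,k-m)$ variable exceeds its mean $p$. A random variable with a log-concave density falls on each side of its mean with probability at least $1/e$ (Gr\"unbaum's inequality; see Lov\'asz and Vempala, 2007). This gives the factor $1/e$.

For general $s$, Chernoff's bound gives
\[
\P(\mathrm{Bin}(k-1,sp)\ge m)\le(se^{1-s})^m\le e^{-m(1-s)^2/2}.
\]
The choice $s=1-\sqrt{(\ln m)/m}$ gives the other term of $\gamma_m$.

\emph{Upper bound.} Assume $B=B(p)<\infty$. Fix a finite set $\Omega_0\subset\Omega$ and $\epsilon>0$. By (A1), we can split $[-\infty,\infty)$ into finitely many cells $[\tau,\tau')$ on which each $S_\theta$, $\theta\in\Omega_0$, varies by at most $\epsilon$. For $t\in[\tau,\tau')$ put $\delta(\cdot,t)=\delta_\tau$ and $\lambda(t)=\lambda_\tau$, as given by Lemma 2.2(ii). Since $R_t\le R_\tau$,
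\[
R_t(\theta,\delta(\cdot,t))\le B\big\{\lambda(t)S_\theta(t)+(1-\lambda(t))p+\epsilon\big\},\qquad\theta\in\Omega_0 .
\]
Fix $\underline\theta\in\Omega_0^k$ and $n\ge m$, and put $l_n=\E\lambda(T_{[n]})\in[0,1]$. We have $\Sel_m\subset\Sel_n$ and $L\ge0$. By \eqref{id1} and \eqref{id2}, the expected total loss of $\delta(X_i,T_{[n+1]})$ over $i\in\Sel_m$ is therefore at most $B(Q_n+k\epsilon)$, where
\[
Q_n=\E\sum_{i=1}^k\big\{\lambda(t_i)I(i\in\Sel_n)+p(1-\lambda(t_i))\big\}.
\]
For $n\le k$, the description of $t_i$ and the relation $pk=m$ give
\begin{align*}
Q_n&=nl_{n+1}+m-p\{nl_{n+1}+(k-n)l_n\}\\
&=m+(n-m)l_{n+1}+p(k-n)(l_{n+1}-l_n).
\end{align*}
For $n>k$ we have $Q_n\le k$. In both cases
\[
Q_n\le n+c_n(l_{n+1}-l_n),\qquad c_n=p(k-n)^+ .
\]
The $c_n$ are nonnegative and nonincreasing. Summation by parts gives, for any $J\ge1$,
\[
\sum_{n=m}^{m+J-1}c_n(l_{n+1}-l_n)\le c_m\le m .
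\]
Let $N$ be uniform on $\{m,\dots,m+J-1\}$. On $\Omega_0^k$, the risk of $\delta(X_i,T_{[N+1]})$ is then at most
\begin{equation}
B\Big(1+\frac{J-1}{2m}+\frac1J+\frac{\epsilon}{p}\Big).\label{ub}
\end{equation}

It remains to remove $\Omega_0$ and $\epsilon$. For each $\underline\theta\in\Omega^k$, the risk of $\delta(X_i,T_{[N+1]})$ is a functional of $\delta$ of the kind in Lemma 2.1, with $\mathcal Y=\mathcal X\times[-\infty,\infty)$ and $\mu=\nu\otimes(\nu\circ T^{-1}+\Delta_{-\infty})$. Every finitely supported prior on $\Omega^k$ is carried by some $\Omega_0^k$. So Lemma 2.1 yields a single rule that satisfies \eqref{ub} on all of $\Omega^k$ with $\epsilon=0$. Finally, take $J=1$ or $J=\lceil\sqrt{2m}\rceil$.
\end{proof}

The theorem also compares unconditional and conditional guarantees. Let
\[
B^*=\sup_{t\in[-\infty,\infty)}\ \inf_\delta\ \sup_{\theta:\,S_\theta(t)>0}\E_\theta\big[L(\theta,\delta(X))\mid T>t\big]
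\]
be the largest minimax risk of a truncated population.

\begin{corollary}
For every $m$, $\ \gamma_mB^*\le\liminf_{k\to\infty}V_{k,m}\le\sup_kV_{k,m}\le B^*$.
\end{corollary}

\begin{proof}
By Lemma 2.1, $B^*$ is the supremum of $r(G,t)/S_G(t)$ over pairs with $S_G(t)>0$. By Lemma 2.2(i), each such ratio is at most $B(p)$ once $p\le S_G(t)/|G|$. This gives the lower bound. For the upper bound, repeat the proof of the theorem with $B^*$ in place of $B$, $\lambda\equiv1$ and $N=m$. Then $Q_m=m$.
\end{proof}

\begin{rem}
The factor $1/e$ cannot be improved when $m=1$. Take squared error loss and $0<\epsilon<p=1/k$. For $\theta=\pm1$, let $T$ be uniform on $(0,1)$, and let $X$ reveal $T$ and $\theta$, except that $\theta$ is hidden when $1-p<T<1-p+\epsilon$. To satisfy (A2), add parameters $\theta=-2,-3,\dots$, which are always revealed and have $T$ uniform on $(\theta,\theta+1)$. Then $B(p)\ge k\epsilon$. Estimating a hidden parameter by zero has risk at most $\max_{j\le k}j\epsilon(1-p+\epsilon)^{j-1}=k\epsilon(1-p+\epsilon)^{k-1}$. Let $\epsilon\to0$ and then $k\to\infty$.
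\end{rem}

\section{Estimation of the Selected Location Parameters}

In this section $X=T=\theta+\xi$ with $\theta\in\mathbb R$, and the loss is squared error. The noise $\xi$ has density $f$, survival function $\Fb$ and finite variance $\sigma^2$. Its hazard rate $h=f/\Fb$ is assumed nondecreasing on $\{\Fb>0\}$, as is the case for every log-concave $f$. Define $b_p$ by $\Fb(b_p)=p/e$, and let
\begin{equation}
\ell(p)=\sup\big\{v-u:\ b_1\le u\le v\le b_p,\ h(v)\le2h(u)\big\}.
\end{equation}
The reason for this definition is as follows. If a population needs noise $u$ to reach the selection threshold, it overshoots the threshold by about $1/h(u)$. The overshoot therefore reveals $h(u)$ up to a constant factor, and hence reveals $u$ up to $\ell(p)$.

\begin{lemma}
$1/h(b_1)\le12\sigma$ and $\E(\xi-b_1)^2\le4\sigma^2$.
\end{lemma}

\begin{proof}
By Chebyshev's inequality, $\P(|\xi-\E\xi|\le2\sigma,\ \xi\le b_1)\ge3/4-1/e>1/3$. Since $f\le h(b_1)$ on $(-\infty,b_1]$, we get $4\sigma h(b_1)>1/3$. Next, $\xi$ falls on each side of $b_1$ with probability at least $1/e$. So $(b_1-\E\xi)^2\le e\sigma^2$, which gives the second bound.
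\end{proof}

\begin{theorem}
For every such noise distribution and all $1\le m\le k$,
\[
V_{k,m}\asymp\sigma^2+\ell(m/k)^2 ,
\]
with absolute constants. For $m<k$, this order is attained by $X_i-g(X_i-T_{[m+1]})$, where $g(x)=\sup\{v\in[b_1,b_p]:xh(v)\le1\}$, and $g(x)=b_1$ if this set is empty.
\end{theorem}

\begin{proof}
By Theorem 2.1 it suffices to find the order of $B(p)$. By translation we may take the threshold to be $t=0$. At $\theta=-u$ we have $S_\theta(0)=\Fb(u)$, and given $X>0$ the variable $X=\xi-u$ has hazard rate $h(u+\cdot)$.

\emph{Lower bound.} Lemma 2.2(i) with $t=-\infty$ and Lemma 2.1 show that $B(p)$ is at least the minimax risk for one population. That risk is $\sigma^2$ (Girshick and Savage, 1951).

Now let $b_1\le u<v\le b_p$ with $h(v)\le2h(u)$, and put $d=(v-u)/2$. If $d\,h(u)<1$, then $d^2\le144\sigma^2\le144B(p)$ by Lemma 3.1. Otherwise, let $G$ put mass $p/(2e\Fb(w))\le1/2$ at $-w$, for $w=u$ and $w=u+d$. Then $|G|\le1$ and $S_G(0)\le p$. At both parameter values, the density of $X$ given $X>0$ is at least $h(u)e^{-2h(u)x}$ on $[0,d]$. By Lemma 2.2(i),
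\[
pB(p)\ge r(G,0)\ge\frac p{2e}\cdot\frac{d^2}2\int_0^dh(u)e^{-2h(u)x}dx\ge\frac{1-e^{-2}}{8e}\,pd^2 .
\]
Hence $\sigma^2+\ell(p)^2\le CB(p)$.

\emph{Upper bound.} Let $\theta=-u$ with $\Fb(u)>0$, and let $\bar u$ be the point of $[b_1,b_p]$ nearest to $u$. The error of $X-g(X)$ is $(\xi-\bar u)-(g(X)-\bar u)$. Put $D=\ell(p)+12\sigma$. Then $D\ge1/h(b_1)$, and $h(v+D)>2h(v)$ whenever $b_1\le v\le b_p-D$.

Let $j\ge1$. The event $g(X)>\bar u+jD$ requires $\bar u+jD<b_p$, hence $u\le\bar u$, and it requires $X\le1/h(\bar u+jD)\le D$. Its probability given $X>0$ is thus at most
\[
h(\bar u+D)/h(\bar u+jD)\le2^{1-j}.
\]
The event $g(X)<\bar u-jD$ requires $\bar u-jD>b_1$, hence $u\ge\bar u$, and it requires $X>1/h(\bar u-jD)$. Its probability given $X>0$ is thus at most
\[
\exp\{-h(\bar u)/h(\bar u-jD)\}\le\exp(-2^j).
\]
It follows that $\E[(g(X)-\bar u)^2I(X>0)]\le CD^2\Fb(u)$.

We turn to $\xi-\bar u$. If $u\le b_1$, Lemma 3.1 gives $\E(\xi-\bar u)^2\le4\sigma^2\le4e\sigma^2\Fb(u)$. If $u>b_1$, then $\xi-\bar u=X+(u-b_p)^+$. Since $h\ge1/D$ to the right of $b_1$,
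\[
\E[X^2\mid X>0]\le2D^2,\qquad\{(u-b_p)^+\}^2\,\Fb(u)\le p\sup_{z>0}z^2e^{-z/D}\le pD^2 .
\]
Altogether, the rule $\delta(x)=x-g(x)$ has $R_0(\theta,\delta)\le CD^2\{S_\theta(0)+p\}$. Lemma 2.2(iii) completes the proof.
\end{proof}

With the convention $h=\infty$ on $\{\Fb=0\}$, we obtain the following criterion.

\begin{corollary}
For fixed $m$, the minimax risk is bounded in $k$ if and only if there is $D<\infty$ such that $h(u+D)\ge2h(u)$ for all $u\ge b_1$.
\end{corollary}

\subsection{The sharp constant for normal means}

For normal noise the overshoot is nearly exponential, which leads to an auxiliary problem. Let $Y$ be exponential with rate $\lambda\in[0,1]$, where $Y=\infty$ if $\lambda=0$. Under the prior $w\Delta_a+(1-w)\Delta_1$, the Bayes risk for estimating $\lambda$ with squared error is
\[
\kappa(a,w)=(1-a)^2\int_0^\infty\frac{w(1-w)\,a\,e^{-(1+a)y}}{wae^{-ay}+(1-w)e^{-y}}\,dy .
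\]
Let $\kappa=\max_{0\le a,w\le1}\kappa(a,w)$. Numerical evaluation, which is not used in the proofs, gives $\kappa\approx0.103$. We show that a two point prior is least favourable, by an argument of the type used by Casella and Strawderman (1981).

\begin{lemma}
There is a continuous $\zeta:[0,\infty]\to[0,1]$ with $\E_\lambda(\zeta(Y)-\lambda)^2\le\kappa$ for all $\lambda\in[0,1]$.
\end{lemma}

\begin{proof}
The function $\kappa(\cdot,\cdot)$ is smooth and positive inside the unit square and tends to zero at its boundary. Let $(a,w)$ be a maximizer, $\zeta$ the corresponding posterior mean, and $R(\lambda)$ the risk of $\zeta$. We have $\kappa(a',w')\le w'R(a')+(1-w')R(1)$, with equality at $(a,w)$. So the two sides have the same gradient there, namely zero. Hence $R(a)=R(1)=\kappa$ and $R'(a)=0$.

The function $\zeta$ takes values in $(a,1)$ on $[0,\infty)$ and satisfies $\zeta'=-(\zeta-a)(1-\zeta)$. Integration by parts gives
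\[
M(\lambda):=\frac{R(\lambda)-\kappa}\lambda=\lambda-2\zeta(0)+\int_0^\infty e^{-\lambda y}q(y)\,dy,\qquad q=\zeta^2+2(\zeta-a)(1-\zeta)-\kappa .
\]
Since $dq/d\zeta=2(1+a-\zeta)>0$, the function $q$ is decreasing in $y$. Therefore $\lambda^3M''(\lambda)=\int_0^\infty z^2e^{-z}q(z/\lambda)\,dz$ is increasing in $\lambda$.

As $M(a)=M'(a)=M(1)=0$, Rolle's theorem gives $\lambda_0\in(a,1)$ with $M''(\lambda_0)=0$. On $(0,\lambda_0]$, $M$ is concave and lies below its tangent at $a$, so $M\le0$. On $[\lambda_0,1]$, $M$ is convex and nonpositive at both ends, so again $M\le0$. The case $\lambda=0$ follows by continuity.
\end{proof}

\begin{theorem}
Let $\xi$ be standard normal. If $m\to\infty$ and $k/m\to\infty$, then
\[
V_{k,m}\sim2\kappa\ln(k/m).
\]
This value is attained by $X_i-b\,\zeta\big(b(X_i-T_{[m+1]})\big)$, where $b=\sqrt{2\ln(k/m)}$. If only $k/m\to\infty$, the ratio of $V_{k,m}$ to $2\kappa\ln(k/m)$ lies between $1/e-o(1)$ and $1+o(1)$.
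\end{theorem}

\begin{proof}
Let $p\to0$, and take $t=0$ and $\theta=-u$. Given $X>0$, the density of $bX$ is proportional to $\exp\{-yu/b-y^2/(2b^2)\}$. If $u/b\to\lambda>0$, it converges pointwise to $\lambda e^{-\lambda y}$.

Fix $0<s<1$, and let $(a,w)$ maximize $\kappa(\cdot,\cdot)$. Let $G$ put mass $pw/\Fb(sab)$ at $-sab$ and mass $p(1-w)/\Fb(sb)$ at $-sb$. Then $S_G(0)=p$ and $|G|\to0$. Lemma 2.2(i) and Fatou's lemma give
\[
\liminf B(p)/b^2\ge\liminf r(G,0)/(pb^2)\ge s^2\kappa .
\]
Letting $s\to1$ and applying Theorem 2.1 proves the lower bounds.

The error of $\delta(X)=X-b\zeta(bX)$ is $b\{\xi/b-\zeta(bX)\}$. Consider any sequence $u\le b$ along which $u^+/b\to\lambda\in[0,1]$, and condition on $X>0$. Since $\E[(\xi-u^+)^2\mid\xi>u]\le2$, we have $\xi/b\to\lambda$ in mean square. Also $bX\to Y$ in law on $[0,\infty]$. For $\lambda=0$, this follows from $h(x)\le1+x^+$ and $\P(bX\le y\mid X>0)\le(y/b)h(u+y/b)$. By Lemma 3.2 and a subsequence argument,
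\[
R_0(\theta,\delta)\le(\kappa+o(1))\,b^2S_\theta(0)\qquad\text{uniformly in }u\le b .
\]
If $u>b$ and $X>0$, the error lies between $0$ and $\xi$. So $R_0(\theta,\delta)\le\E[\xi^2I(\xi>b)]\le(b+1)p$. By Lemma 2.2(iii), the stated estimator has risk at most $(\kappa+o(1))b^2$.
\end{proof}

\section{Estimation of Entropy of the Worse Selected Populations}

Now let $X_i\sim\mathrm{Gamma}(\alpha,\theta_i)$ and $T_i=\ln X_i$. Let $Z$ be the $(m+1)$th largest of the $X_i$, with $Z=0$ if $m=k$. We allow any scale invariant loss $W(a-\ln\theta)$, where $W:[-\infty,\infty]\to[0,\infty]$ is lower semicontinuous and finite on $\mathbb R$. Let $g_\alpha$ be the $\mathrm{Gamma}(\alpha,1)$ density, and put
\[
\alpha_0=\min\{\alpha,1\},\qquad\rho(\alpha)=\min_{c\in[-\infty,\infty]}\int_0^\infty W(\ln z-c)g_\alpha(z)\,dz .
\]
Thus $\rho(\alpha)$ is the risk of the best equivariant estimator for a single population.

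Our first step is to extract an untruncated gamma variable from a truncated one, without knowing the scale. For $0\le t<x$, define
\[
Y(x,t)=\begin{cases}
x-\max\{t,xU\},\quad U\sim\mathrm{Beta}(\alpha-1,1),&\text{if }\alpha>1,\\[1mm]
x-t,&\text{if }\alpha=1,\\[1mm]
\dfrac{(x-t)\,xU}{xU+t(1-U)},\quad U\sim\mathrm{Beta}(\alpha,1-\alpha),&\text{if }\alpha<1,
\end{cases}
\]
where $U$ is independent of the data.

\begin{lemma}
\begin{itemize}
\item[(i)] If $X\sim\mathrm{Gamma}(\alpha,\theta)$, then given $X>t$ we have $Y(X,t)\sim\mathrm{Gamma}(\alpha_0,\theta)$.
\item[(ii)] $\displaystyle\E\ln Y(x,t)-\psi(\alpha_0)=\ln x-\psi(\alpha)-\int_0^{t/x}\frac{u^{\alpha-1}}{1-u}\,du$.
\end{itemize}
\end{lemma}

\begin{proof}
The case $\alpha=1$ is immediate. Write $\tau=t/x$.

Let $\alpha>1$. The variables $X'=XU$ and $X''=X(1-U)$ are independent, and $X''$ is exponential with mean $\theta$. The event $X>t$ is $X''>(t-X')^+$, and $Y=X''-(t-X')^+$. So (i) is the lack of memory property. For (ii), $\partial_\tau\ln Y=-I(U<\tau)/(1-\tau)$ has mean $-\tau^{\alpha-1}/(1-\tau)$. At $\tau=0$ we have $\E\ln Y=\ln x+\psi(1)-\psi(\alpha)$. Integrate in $\tau$.

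Let $\alpha<1$. If $t=0$ then $Y=X$, so assume $t>0$. Given $X=x$, the variable $xU/(xU+t(1-U))$ has density
\[
\frac{t^\alpha x^{1-\alpha}}{\Gamma(\alpha)\Gamma(1-\alpha)}\cdot\frac{v^{\alpha-1}(1-v)^{-\alpha}}{tv+x(1-v)},\qquad0<v<1 .
\]
Multiply by $x^{\alpha-1}e^{-x/\theta}$, and change variables to $y=(x-t)v$ and $z=(x-t)(1-v)$. The joint density on $(0,\infty)^2$ is proportional to
\[
y^{\alpha-1}e^{-y/\theta}\cdot z^{-\alpha}(t+z)^{-1}e^{-z/\theta},
\]
which proves (i). For (ii), $\partial_\tau\ln Y=-(1-\tau)^{-1}\{1-(1-\tau)(1-U)\}^{-1}$. Moreover,
\[
\E\frac1{1-(1-\tau)(1-U)}=\sum_{n\ge0}\frac{\Gamma(1-\alpha+n)}{\Gamma(1-\alpha)\,n!}(1-\tau)^n=\tau^{\alpha-1}.
\]
Integrate from $\tau=0$, where $Y=x$.
\end{proof}

The following theorem says that a population selected as one of the worst among arbitrarily many is worth exactly one $\mathrm{Gamma}(\alpha_0,\theta)$ observation.

\begin{theorem}
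Fix $m\ge1$ and $W$, and let $c$ attain $\rho(\alpha_0)$.
\begin{itemize}
\item[(a)] For every $k\ge m$, the estimator $\ln Y(X_i,Z)-c$ has constant risk $\rho(\alpha_0)$.
\item[(b)] If $\alpha\le1$, then $V_{k,m}=\rho(\alpha)$ for every $k\ge m$.
\item[(c)] If $\alpha>1$, then $\sup_kV_{k,m}=\lim_{k\to\infty}V_{k,m}=\rho(1)$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from Lemma 4.1(i), \eqref{id1} and \eqref{id2}. It gives the upper bounds in (b) and (c). For the lower bounds, let $K>1$ and
\[
\rho_K=\min_{c'\in[-\infty,\infty]}\int_{1/K}^KW(\ln z-c')g_{\alpha_0}(z)\,dz .
\]
The integrals are lower semicontinuous functions of $c'$ on a compact set, and they increase with $K$. Hence $\rho_K\uparrow\rho(\alpha_0)$ as $K\to\infty$.

Call population $i$ \emph{hard} if, for some observed quantity $y>0$, the posterior law of $y/\theta_i$ is $g_{\alpha_0}$ conditioned on an interval containing $[1/K,K]$. For a hard population, every action has posterior risk at least $\rho_K$. So it suffices to find priors under which, with probability close to one, all selected populations are hard.

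(b) Let $\ln\theta_1,\dots,\ln\theta_m$ be iid uniform on $[-M,M]$, and let the other scales equal $\theta_0$. A population $i\le m$ is hard, with $y=X_i$, whenever $|\ln X_i|\le M-\ln K$. Let $\theta_0\to0$ and then $M\to\infty$.

(c) Fix $\epsilon>0$ and $M>K^2$, and consider the measure
\[
\omega(d\lambda)=\epsilon\,\Gamma(\alpha)\lambda^{-\alpha}e^\lambda\,d\lambda,\qquad1\le\lambda\le M .
\]
Let $k\ge|\omega|$. Independently, make each population \emph{active} with probability $|\omega|/k$, and in that case draw its rate $\lambda_i=1/\theta_i$ from $\omega/|\omega|$. Give the inactive populations a scale so small that, with probability at least $1-\epsilon$, none of them has $X_i>1$. Reveal which populations are active; this can only lower the Bayes risk.

On the event that $i$ is active, the pair $(\lambda_i,y_i)$, where $y_i=X_i-1$, has joint density
\[
\frac\epsilon k(1+y)^{\alpha-1}e^{-\lambda y},\qquad1\le\lambda\le M,\quad y>-1 .
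\]
Given $y_i=y>0$, the variable $\lambda_iy$ is thus standard exponential conditioned on $[y,My]$. So an active population is hard when $K/M\le y_i\le1/K$. The number of active populations in this range is binomial, with mean at least
\[
\epsilon\int_{K/M}^{1/K}\frac{e^{-y}-e^{-My}}y\,dy\ge\epsilon\,(e^{-1/K}-e^{-K})\ln(M/K^2).
\]
By Chebyshev's inequality we can choose $M$, independently of $k$, so that this number is at least $m$ with probability at least $1-\epsilon$.

The expected number of active populations with $y_i>1/K$ is at most $\epsilon A$, where
\[
A=\int_{1/K}^\infty(1+y)^{\alpha-1}y^{-1}e^{-y}dy
\]
depends on neither $M$ nor $\epsilon$. Thus all selected populations are hard with probability at least $1-(2+A)\epsilon$. Hence $V_{k,m}\ge\{1-(2+A)\epsilon\}\rho_K$ for all $k\ge|\omega|$. Let $k\to\infty$, then $\epsilon\to0$, and then $K\to\infty$.
\end{proof}

For the entropy under squared error, $\rho(\alpha)=\psi'(\alpha)$ and $\rho(1)=\pi^2/6$. The theorem also covers estimation of the selected scale. There the limit in (c) is $1/2$ for the loss $(\hat\theta/\theta-1)^2$, and Euler's constant for Stein's loss. From now on the loss is squared error.

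\begin{corollary}
For $i\in\Sel_m$, let
\begin{equation}
\delta_i^U=\ln X_i-\psi(\alpha)-\int_0^{Z/X_i}\frac{u^{\alpha-1}}{1-u}\,du .\label{umvu}
\end{equation}
\begin{itemize}
\item[(a)] For all $i$ and $\underline\theta$, $\E[\delta_i^U-\ln\theta_i\mid i\in\Sel_m]=0$. For $m=1$, \eqref{umvu} is the unique unbiased estimator of the selected entropy that is a function of $\underline X$.
\item[(b)] The risk of $\delta^U$ is at most $\psi'(\alpha_0)$. It is minimax for every $k$ if $\alpha\le1$, and asymptotically minimax as $k\to\infty$ if $\alpha>1$.
\item[(c)] For $m=1$ and fixed $\alpha$, every naive estimator $\ln\max_iX_i-c_k$ has maximum risk at least $(1/4-o(1))(\ln\ln k)^2$.
\end{itemize}
\end{corollary}

\begin{proof}
By Lemma 4.1(ii), $\delta_i^U$ is the average over $U$ of $\ln Y(X_i,Z)-\psi(\alpha_0)$. Unbiasedness follows from Lemma 4.1(i) by conditioning on the other populations, and uniqueness follows from the completeness of $\underline X$. Jensen's inequality and Theorem 4.1 give (b). For (c), the error is $\ln\ln k-c_k+o_P(1)$ when all scales are equal, and it is $O_P(1)-c_k$ when one scale is sufficiently large relative to the rest. One of $|c_k|$ and $|\ln\ln k-c_k|$ is at least $\frac12\ln\ln k$.
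\end{proof}

Part (a), with $k=2$, disproves the conjecture in Remark 2.1(ii) of Masihuddin and Misra (2022).

For large $\alpha$, the limit in Theorem 4.1(c) is approached only for very large $k$. To describe all sample sizes and all $k$ together, we evaluate the quantity in Theorem 3.1. The lower signs in the next lemma will be used in Section 5.

\begin{lemma}
Let $\alpha\ge1$, $s=\ln(e/p)$ and $\xi=\pm\ln(Y_\alpha/\alpha)$, where $Y_\alpha\sim\mathrm{Gamma}(\alpha,1)$. Then $\xi$ has a log-concave density, and
\[
\sigma+\ell(p)\asymp\begin{cases}\min\{1,\sqrt{s/\alpha}\}&\text{for the upper sign},\\ \sqrt{s/\alpha}+s/\alpha&\text{for the lower sign}.\end{cases}
\]
\end{lemma}

\begin{proof}
The density is proportional to $e^{-\varphi}$, where $\varphi(z)=\alpha(e^{\pm z}-1\mp z)$ is convex. Also $\sigma^2=\psi'(\alpha)\asymp1/\alpha$. For $z\ge0$,
\[
\frac1{h(z)}=\int_0^\infty e^{-\chi(x)}dx,\qquad\chi(x)=\varphi'(z)x+e^{\pm z}\varphi(x).
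\]
Put $\eta(z)=\sqrt\alpha+\varphi'(z)\ge1$. We have $\varphi(x)\asymp\alpha x^2$ on $[0,1]$, and $\alpha e^{\pm z}=\alpha\pm\varphi'(z)$. Hence
\[
\chi(1/\eta)\asymp\varphi'/\eta+(\alpha\pm\varphi')/\eta^2\asymp1 ;
\]
for the last lower bound, distinguish the cases $\varphi'\ge\sqrt\alpha/2$ and $\varphi'<\sqrt\alpha/2$. As $\chi$ is convex and increasing with $\chi(0)=0$, it follows that $h(z)\asymp\eta(z)$ for $z\ge0$.

Gr\"unbaum's inequality for $Y_\alpha$ gives $1/e\le\Fb(0)\le1-1/e$. Integrating $h$, we obtain
\[
-\ln\Fb(z)\asymp1+\sqrt\alpha\,z+\varphi(z)\asymp1+\varphi(z),\qquad z\ge0 .
\]
In particular, $0\le b_1\le C\sigma$ and $s\asymp1+\varphi(b_p)$. Let $v=\min\{b_p,1\}$ for the upper sign and $v=b_p$ for the lower sign. Considering $b_p\le1$ and $b_p>1$ separately shows that $\sigma+v$ has the order claimed. It remains to prove $\sigma+\ell(p)\asymp\sigma+v$.

Always $\ell(p)\le b_p$. For the upper sign, $\eta(z+x)\ge(e^x-1)\eta(z)$, so also $\ell(p)\le C$. Hence $\ell(p)\le Cv$. Conversely, if $v/2<b_1$, then $v\le C\sigma$. Otherwise $[v/2,v]\subset[b_1,b_p]$. Since $\eta(v)\le C\eta(v/2)$, we have $h(v)\le2^nh(v/2)$ for an absolute integer $n$. So $h$ at most doubles on one of $n$ equal parts of $[v/2,v]$, and $\ell(p)\ge v/(2n)$.
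\end{proof}

Applying Theorem 3.1 to $\ln(X_i/\alpha)$ yields the following.

\begin{theorem}
For the worse selected populations, uniformly in $\alpha\ge1$ and $1\le m\le k$,
\[
V_{k,m}\asymp\min\Big\{1,\ \frac{\ln(ek/m)}\alpha\Big\}.
\]
\end{theorem}

\section{Estimation of Entropy of the Better Selected Populations}

We now select the $m$ smallest of the $X_i$, so that $T_i=-\ln X_i$. The hazard rate of the noise is bounded, and the conclusions are reversed: the minimax risk is unbounded, and a suitable naive estimator is asymptotically minimax.

\begin{theorem}
For the better selected populations, the following hold.
\begin{itemize}
\item[(a)] Uniformly in $\alpha\ge1$ and $1\le m\le k$, $\ V_{k,m}\asymp s/\alpha+s^2/\alpha^2$, where $s=\ln(ek/m)$.
\item[(b)] For fixed $\alpha>0$, as $k/m\to\infty$,
\[
V_{k,m}\sim\frac{\ln^2(k/m)}{4\alpha^2},
\]
and this value is attained by $\ln X_i+\ln(k/m)/(2\alpha)$.
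\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from Theorem 3.1 and Lemma 4.2. For (b), write $T_i=\mu_i+\xi_i$, where $\mu_i=-\ln\theta_i$ and $\xi_i$ has density $\exp(-\alpha z-e^{-z})/\Gamma(\alpha)$. Put $b=\alpha^{-1}\ln(k/m)$, and let $C_\alpha$ denote constants depending only on $\alpha$.

The absolute error of the stated estimator is
\[
|\xi_i-b/2|\le b/2+\xi_i^-+(\xi_i-b)^+ .
\]
We have $\E[(\xi^-)^2I(\xi>u)]\le C_\alpha\Fb(u)$ for all $u$, because the left side is bounded and vanishes for $u\ge0$. Also $\E\{(\xi-b)^+\}^2\le C_\alpha e^{-\alpha b}=C_\alpha p$. Summing over the selected populations as in Lemma 2.2(iii), and using Minkowski's inequality, we find that the risk is at most $(b/2+C_\alpha)^2$.

For the lower bound, let $d=b-2\sqrt b$, which is positive for large $b$. Let the $\mu_i$ be iid on $\{0,d\}$, with $\P(\mu_i=d)/\P(\mu_i=0)=e^{-\alpha d}$. Given $T_i=z$, the posterior log odds equal $e^{-z}-e^{d-z}$. For $z\ge b-\sqrt b$ they are at most $e^{-\sqrt b}$ in absolute value, so the posterior variance is $(1-o(1))d^2/4$, uniformly. The number of scores above $b-\sqrt b$ is binomial, with mean at least
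\[
\tfrac12k\,\Fb(b-\sqrt b)\ge m\,e^{\alpha\sqrt b}/C_\alpha .
\]
So, with probability tending to one, all $m$ selected scores exceed $b-\sqrt b$. Hence $V_{k,m}\ge(1-o(1))b^2/4$.
\end{proof}

\begin{rem}
The entropy of the better selected population also has an unbiased estimator, for every $k$. For a nonempty $A\subset\{1,\dots,k\}$, let $i(A)$ index the largest observation in $A$, and let $\delta^U_A$ be the estimator \eqref{umvu} of $\ln\theta_{i(A)}$ computed within $A$ with $m=1$. In the sum $\sum_A(-1)^{|A|-1}\ln\theta_{i(A)}$, a population with $j$ observations below it has coefficient $(1-1)^j$, so only the smallest survives. Thus $\sum_A(-1)^{|A|-1}\delta_A^U$ is unbiased.
\end{rem}

\section{Final Remarks}

The worst case difficulty of estimation after selection is governed by a single truncated population. For location families with increasing hazard rate, it depends only on the variance and on how quickly the hazard rate doubles. The gamma entropy shows both extremes within one model. Its minimax risk stays bounded when the worse populations are selected, and it grows like $\ln^2k$ when the better ones are.

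Some questions remain. For fixed $m$, Theorem 2.1 determines the minimax risk only up to a constant factor. In particular, we have not found the sharp constant for a single normal winner, nor the exact value of $V_{k,m}$ in Section 4 for finite $k>m$ and $\alpha>1$. Our arguments also rely on independence between the populations, and it would be useful to know what replaces $B(p)$ when the scores are dependent.

\end{document}
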